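# Empirical Revenue Maximization with a Hidden Common Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a nearly revenue-optimal dominant-strategy auction can be learned from polynomially many samples when the bidders' values are correlated through a factor that the auctioneer never observes. We assume that the values are bounded, are independent given a scalar factor, and increase with that factor in the likelihood-ratio order. No regularity, smoothness, or symmetry is needed, and the result holds in every downward-closed single-parameter environment. For a single item and fixed accuracy, the number of samples is linear in the number of bidders up to logarithmic factors, as it is for independent bidders. If the likelihood-ratio order is weakened to stochastic dominance, or if a second factor is allowed, then no finite number of samples suffices. Our general learning rule is not computationally efficient. For a single item and fixed accuracy, we give a quasi-polynomial-time algorithm for symmetric bidders, and a polynomial-time algorithm when the factor is recorded in the training data.

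## 1 Introduction

An auctioneer faces $n$ bidders whose profile of private values is drawn from an unknown distribution $F$ on $[0,H]^n$. She sees $t$ independent sample profiles. She then wants a dominant-strategy incentive-compatible (DSIC), ex-post individually rational (IR) auction whose revenue from $F$ is within $\varepsilon$ of that of the best such auction.

For independent bidders, this problem of Cole and Roughgarden (2014) is well understood. Gonczarowski and Nisan (2017) solved it efficiently for arbitrary bounded marginals by rounding auctions. Gonczarowski and Weinberg (2018) covered all single-parameter environments, and Guo et al. (2019) and Chen et al. (2023) proved nearly tight sample bounds.

Past auctions, however, rarely sell identical goods under identical conditions. Any variation in quality or demand that goes unrecorded makes the values correlated. The classical model of this correlation is the following (Wilson, 1977; Milgrom and Weber, 1982; for private values, Li et al., 2000).

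**Definition 1.1 (Common-Factor Distribution).** We call $F$ a *common-factor distribution* if there is a real random variable $\theta$ such that, given $\theta$, the values are independent with distributions $F_i^\theta$, and each $F_i^\theta$ is nondecreasing in $\theta$ in the likelihood-ratio order. It is *symmetric* if $F_i^\theta$ does not depend on $i$.

The distribution of $\theta$ and the families $F_i^\theta$ are otherwise arbitrary and unknown. The model includes all product distributions, as well as perfectly correlated values.

Three difficulties arise. First, characterizations of optimal auctions for correlated values need regularity assumptions (Roughgarden and Talgam-Cohen, 2016), which we do not make. Second, values cannot simply be rounded to multiples of $\varepsilon$, since a bidder whose value is always below $\varepsilon$ may reveal what another bidder will pay. Third, the rounding of Gonczarowski and Nisan replaces bids by independently drawn representatives, and works because this preserves a product distribution. It already fails to preserve the distribution in which $v_1=v_2$ is uniform.

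Earlier work on learning under correlation treats different problems. Devanur et al. (2016) assume that the factor is observed, both in the samples and during the auction. Fu et al. (2014) and Yang and Bei (2021) study surplus extraction on finite type spaces. Brustle et al. (2020) allow correlation across items but keep the bidders independent. Sheng and Guo (2026) study parametric families. We know of no earlier sample bound for the model of Definition 1.1.

**Theorem 1.2 (See also Theorem 5.4).** *In every downward-closed single-parameter environment, there is a learning rule that takes $t=\mathrm{poly}(H,n,1/\varepsilon,\log 1/\delta)$ samples from an unknown common-factor distribution on $[0,H]^n$ and outputs a DSIC, ex-post IR auction that, with probability at least $1-\delta$, is optimal among such auctions up to an additive $\varepsilon$. In a matroid environment of rank $W$,*
$$t=n\cdot\mathrm{poly}(H,W,\log n,1/\varepsilon,\log 1/\delta)$$
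*samples suffice. If the distribution is also symmetric, the leading factor $n$ can be dropped.*

For a single item, linear dependence on $n$ is necessary even for independent bidders (Guo et al., 2019). The hidden factor therefore costs at most logarithmic factors in $n$. The theorem fails for two natural weakenings of Definition 1.1: with stochastic dominance in place of the likelihood-ratio order, or with two independent factors, no finite sample suffices even for two bidders (Example A.1).

The proof rests on a dichotomy. For an interval of factor values, we measure how much the bidders reveal about the position of $\theta$ in it, *after discarding the most informative bidder*.

- If they reveal little, then on that interval $F$ is close to a mixture of a few product distributions. A single rounding nearly preserves all of these at once.
- If they reveal much, then two disjoint groups of bidders can each tell on which side of the interval $\theta$ lies. Every bidder is outside one of the groups, so different auctions can be run on the two sides without harming incentives.

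The likelihood-ratio order makes our measure superadditive, which bounds the number of intervals needed. We obtain a nearly optimal auction that is patched together from a few rounded ones, and the set of such auctions is too small to overfit.

Several ingredients come from earlier work. The random representatives are due to Gonczarowski and Nisan (2017). Pooling nearby factor values by revenue monotonicity is due to Devanur et al. (2016). Inferring the state of the market from the other bids appears in Segal (2003), and our patching is related to consensus estimates and cross-checking (Goldberg and Hartline, 2003; Ha and Hartline, 2013). Geometric quantization of likelihood ratios is familiar in hypothesis testing (see Pensia et al., 2024).

We also obtain two computational results.

**Theorem 1.3 (See also Theorems 6.1 and 6.3).** *Consider a single item, with lotteries allowed, and fix $H,\varepsilon,\delta$. For a common-factor distribution, an auction with the guarantee of Theorem 1.2 can be learned and run*

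*(a) in time $n^{O(\log n)}$, if the distribution is symmetric;*

*(b) in time polynomial in $n$, if each training sample includes its factor value. The factor remains hidden during the auction.*

We do not obtain a polynomial-time algorithm when the factor is never observed. Our proof also needs downward closure, so it does not cover the nonexcludable public project. The exponents in our bounds are large and have not been optimized.

### 1.1 Structure

Section 2 gives definitions and background. Sections 3 and 4 treat the two sides of the dichotomy. Section 5 combines them to prove Theorem 1.2, and Section 6 proves Theorem 1.3. Appendix A contains the impossibility example, and Appendix B the remaining proofs.

## 2 Model, Definitions, and Background

### 2.1 Auctions

We take $n\ge2$ and rescale so that $H=1$, which replaces $\varepsilon$ by $\varepsilon/H$. An *environment* is a nonempty compact set $X\subseteq[0,1]^n$. We assume throughout that it is *downward closed*: setting coordinates of an outcome to zero leaves it in $X$. Let $W=\max\{1,\max_{x\in X}\sum_i x_i\}$. Lotteries are modeled by taking $X$ convex, so our sample bounds cover both deterministic and randomized auctions. In a *matroid environment*, $X$ is the set of indicator vectors of the independent sets of a matroid, or its convex hull.

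An *auction* $A$ is a Borel rule $x:[0,1]^n\to X$ with each $x_i$ nondecreasing in $v_i$, together with the payments
$$p_i(v)=\int_0^{x_i(v)}\tau_i(u,v_{-i})\,du,\qquad \tau_i(u,v_{-i})=\inf\{z: x_i(z,v_{-i})\ge u\}.\tag{1}$$
We call $\tau_i$ the *thresholds*. Every such auction is DSIC and ex-post IR. Conversely, every DSIC, ex-post IR mechanism has a monotone rule and charges at most (1) (Myerson, 1981). We write $r^A=\sum_i p_i\in[0,W]$, $\mathrm{Rev}^A(F)=\mathbb E_F\,r^A$, and $\mathrm{OPT}(F)=\sup_A\mathrm{Rev}^A(F)$.

The construction has one free parameter, a perfect square $M\ge576$. We set
$$\gamma=M^{-1/2},\qquad L=2\ln(2M^2),\qquad \eta=\sqrt{L/M},\qquad K=\lceil C M^{19}\ln(nM)\rceil,$$
where $C$ is a sufficiently large absolute constant. Note that $1/M\le\gamma\le\eta$ and $1+2L\le M$.

### 2.2 Rounding

The *$\gamma$-intervals* are the nonempty sets $[j\gamma,(j+1)\gamma)\cap[0,1]$.

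**Definition 2.1 (Table; Quantizer).** A *table* $T$ consists of nondecreasing *labels* $\pi_i:[K]\to\gamma\mathbb Z\cap[0,1]$ and a rule $y:[K]^n\to X$ with $y_i$ nondecreasing in its $i$th argument. Its revenue at $a\in[K]^n$ is
$$r^T(a)=\sum_i\sum_{\ell\le a_i}\pi_i(\ell)\bigl(y_i(\ell,a_{-i})-y_i(\ell-1,a_{-i})\bigr),\qquad y_i(0,\cdot)=0.$$
A *quantizer* for these labels is a tuple $c$ of nondecreasing maps $c_i:[0,1]\to[K]$ with $\pi_i(c_i(z))\le z$ for all $z$.

**Lemma 2.2.** *(a) The auction $v\mapsto y(c(v))$ earns at least $r^T(c(v))$ at every $v$.*

*(b) For each bidder, partition $[0,1]$ into at most $K$ intervals that refine the $\gamma$-intervals. Let $c_i(z)$ be the index of the interval containing $z$, labeled by $z$ rounded down to a multiple of $\gamma$. Choose a representative in every interval, and let $w(v)$ be the profile of representatives of $v$. For every auction $A$ there is a table $T$ with these labels such that $r^T(c(v))\ge r^A(w(v))-\gamma W$ for all $v$.*

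*Proof.* Fix $i$, $a_{-i}$, and $u\in\bigl(y_i(\ell-1,a_{-i}),\,y_i(\ell,a_{-i})\bigr]$. In (a), any bid that obtains at least $u$ has level at least $\ell$, so the threshold is at least $\pi_i(\ell)$. In (b), let $y$ be the rule of $A$ on the representatives, and pad unused levels by repeating the last one. The threshold of $A$ for $u$ is at most the $\ell$th representative, which is at most $\pi_i(\ell)+\gamma$. Both claims follow from (1). ∎

### 2.3 Optimal Auctions for Product Distributions

Let $\bar P$ denote the distribution $P$ with all values rounded down to multiples of $\gamma$. If $P$ is a product distribution, draw the representatives of the $\gamma$-intervals independently from the corresponding conditional marginals. Then $w(v)\sim P$ when $v\sim P$. Fixing the best draw in Lemma 2.2(b) gives the following.

**Corollary 2.3 (Gonczarowski and Nisan, 2017).** *For every product distribution $P$ and auction $A$, some table on the $\gamma$-intervals has expected revenue at least $\mathrm{Rev}^A(P)-\gamma W$ under $P$. In particular, $\mathrm{OPT}(P)\le\mathrm{OPT}(\bar P)+\gamma W$.*

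**Theorem 2.4 (Strong Revenue Monotonicity; Devanur et al., 2016; see also Chen et al., 2023).** *In a matroid environment, let $P$ be a finitely supported product distribution. Myerson's auction for $P$, with bids rounded down to the support, earns at least $\mathrm{OPT}(P)$ from every product distribution whose marginals stochastically dominate those of $P$.*

When $P$ is supported on multiples of $\gamma$, this auction is a table on the $\gamma$-intervals, with the same revenue.

### 2.4 Likelihood Ratios and Distances

For finite measures on $[0,1]$, write $P\preceq Q$ if $P(I')Q(I)\le P(I)Q(I')$ whenever the interval $I$ lies to the left of the interval $I'$. Equivalently, $dQ/d(P+Q)$ has a nondecreasing version. This is the *likelihood-ratio order*. It is preserved by taking mixtures on either side, by conditioning on an interval, and by nondecreasing maps. For distributions, it implies stochastic dominance.

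In Definition 1.1, $\theta$ ranges over a real interval and $F_i^\theta\preceq F_i^{\theta'}$ whenever $\theta\le\theta'$. Passing to quantiles, we assume in the analysis that $\theta$ is uniform on $[0,1]$, with $F_i^0$ and $F_i^1$ the point masses at $0$ and $1$. We write $F^\theta=\prod_iF_i^\theta$. For an interval $J$ of factor values, $F^J$ is the distribution of the profile given $\theta\in J$, and $F_i^J$ are its marginals.

For distributions with densities $p,q$ relative to a common measure, let
$$\mathrm{BC}(P,Q)=\int\sqrt{pq},\qquad h^2=1-\mathrm{BC},\qquad D=-\ln\mathrm{BC}\in[0,\infty].$$
We use these standard facts. The Hellinger distance $h$ is a metric. Its square is jointly convex, is subadditive over products, and is at most $\min\{1,D\}$. The total variation distance satisfies $\mathrm{TV}\le\sqrt2\,h$.

## 3 Rounding Arbitrary Auctions When the Factor Is Hard to Detect

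**Lemma 3.1.** *If $P\preceq Q\preceq R$, then $D(P,R)\ge D(P,Q)+D(Q,R)$.*

The lemma follows from Chebyshev's association inequality; see Appendix B.

**Definition 3.2 (Shared Information).** For an interval $J=[a,b]$ of factor values, let
$$D_j(J)=D(F_j^a,F_j^b),\qquad \Delta(J)=\min_i\sum_{j\ne i}D_j(J).$$

By Lemma 3.1, each $D_j$ is superadditive over adjacent intervals, and hence monotone under inclusion. The same holds for $\Delta$, since it is a minimum of superadditive functions. We may discard one bidder because a single bidder who tracks the factor creates no correlation.

**Lemma 3.3.** $\mathrm{TV}\bigl(F^J,\prod_jF_j^J\bigr)\le\sqrt{2\Delta(J)}$.

*Proof.* Let $i$ attain the minimum in $\Delta(J)$. For $\theta\in J$, convexity and monotonicity give $h^2(F_j^\theta,F_j^J)\le D_j(J)$. Hence $F^\theta$ is within $\sqrt{2\Delta(J)}$ of $F_i^\theta\times\prod_{j\ne i}F_j^J$ in total variation. Average over $\theta\in J$. ∎

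Next, one choice of representatives can serve an entire likelihood-ratio chain. The error below scales with the diameter of the chain, which will let us sum it over many bidders.

**Lemma 3.4.** *Let $P_1,\dots,P_d$ satisfy $P_a\preceq P_b$ and $h^2(P_a,P_b)\le\kappa$ for all $a<b$. Let $G=\frac1d\sum_aP_a$ and $0<\zeta\le\rho\le1$. There is a partition of $[0,1]$ into $O(d\rho^{-1}\log(2/\zeta))$ intervals such that the following holds for it and for each of its finite refinements. If a draw from $P_a$ is replaced by a draw from $G$ conditioned on the same interval, then the resulting distribution $\tilde P_a$ satisfies*
$$h^2(P_a,\tilde P_a)\le144\,d^3(\rho\kappa+\zeta^2).$$

The proof is in Appendix B.

Divide the range $[0,1]$ of the factor into $M$ equal *blocks*, each block into $M$ equal *slots*, and each slot into $M$ equal *pieces*. A slot $J$ is *sharp* if $\Delta(J)\ge2L$.

**Proposition 3.5.** *Let $S$ be an interval made of slots, none of them sharp, and let $A$ be any auction. There are a uniform mixture $Q$ of at most $M^3$ product distributions, a table $T$, and a quantizer $c$ such that*
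$$\mathrm{TV}(F^S,Q)\le2\eta\qquad\text{and}\qquad\mathbb E_Q\,r^T(c(v))\ge\mathrm{Rev}^A(F^S)-4W\eta .$$

*Proof.* Let $Q$ be the average of $\prod_iF_i^J$ over the pieces $J$ of $S$. By superadditivity, the average of $\Delta(J)$ over these pieces is at most $2L/M$. Lemma 3.3 and concavity of the square root give $\mathrm{TV}(F^S,Q)\le2\eta$.

Write $S=[a,b]$ and $\kappa_i=h^2(F_i^a,F_i^b)$. Across a slot that is not sharp, the bidders' squared Hellinger distances sum to at most $1+2L$, because the discarded bidder contributes at most $1$. There are at most $M^2$ slots, so the triangle and Cauchy–Schwarz inequalities give
$$\sum_i\kappa_i\le M^4(1+2L)\le M^5.\tag{2}$$

For each $i$, the distributions $F_i^J$ form a likelihood-ratio chain whose squared Hellinger diameter is at most $\kappa_i$. Apply Lemma 3.4 with $\rho=M^{-16}$ and $\zeta=\rho/n$, and refine by the $\gamma$-intervals. This gives at most $K$ intervals per bidder. For every piece $J$,
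$$\sum_ih^2(F_i^J,\tilde F_i^J)\le144M^9(\rho M^5+n\zeta^2)\le\frac{288}{M^2}\le\frac1{2M}.$$

Draw all representatives independently from the conditional distributions of Lemma 3.4, choosing arbitrarily in intervals of probability zero. For an independent $v\sim Q$, the distribution of $w(v)$ is the average of $\prod_i\tilde F_i^J$. It is within $\gamma$ of $Q$, and hence within $3\eta$ of $F^S$. Apply Lemma 2.2(b) and fix the best draw of the representatives. ∎

## 4 Patching Auctions When the Factor Is Easy to Detect

Let $\xi=1/(8nM^2)$, let $l^*$ be the least integer with $2^{l^*}\xi\ge\ln(1/\xi)$, and let $Z=\{0\}\cup\{\pm2^l\xi:0\le l\le l^*\}$. Then $|Z|=O(\log(nM))\le K$.

**Definition 4.1 (Test; Gate).** A *test* on a set $I$ of bidders is given by nondecreasing maps $z_j:[0,1]\to Z$ and a cutoff $\beta$. It *passes* at $v$ if $\sum_{j\in I}z_j(v_j)\ge\beta$, and *fails* otherwise. A *gate* is a pair of tests on complementary sets of bidders.

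**Lemma 4.2.** *For every sharp slot $[a,b]$, there is a gate with the following property. Under $F^\theta$, each of its tests passes with probability at most $M^{-2}$ if $\theta\le a$, and fails with probability at most $M^{-2}$ if $\theta\ge b$.*

The tests are rounded likelihood-ratio tests; see Appendix B. Gates let us switch between unrelated auctions while keeping exact incentive compatibility.

**Lemma 4.3 (Patching).** *Fix gates $1,\dots,m$ and auctions $A_0,\dots,A_m$. Let $R_s$ be the set of profiles at which both tests of each of the gates $1,\dots,s$ pass and, if $s<m$, both tests of gate $s+1$ fail. There is an auction that, on each $R_s$, allocates as $A_s$ does and earns at least $r^{A_s}$.*

*Proof.* Let $s(v)\ge0$ be the largest $s$ such that both tests of each of the gates $1,\dots,s$ pass at $v$. Call bidder $i$ *admitted* at $v$ if $s(v)=m$, or if the test of gate $s(v)+1$ that does not involve $i$ fails. Give the admitted bidders their allocations in $A_{s(v)}$, and give the others nothing. This is feasible by downward closure.

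Suppose that $i$ is admitted and raises her bid. Tests that passed still pass, and the failing test that admitted her, if there is one, is unaffected. So $s(v)$ does not change and she remains admitted. The rule is therefore monotone.

At $v\in R_s$ we have $s(v)=s$, and every bidder is admitted. By the previous paragraph, if $i$ lowers her bid then she receives either her allocation in $A_s$ or nothing. Her thresholds are thus at least those of $A_s$, and by (1) so is her payment. ∎

## 5 Uniform Convergence over the Set of Patched Auctions

A table has exponentially many entries. We only need tables that are optimal for distributions with short descriptions.

Let $\mathcal N$ be the set of uniform mixtures of at most $M^3$ product distributions on $[K]^n$ in which every component's marginal probabilities are multiples of $1/(nKM)$. Any uniform mixture of at most $M^3$ product distributions on $[K]^n$ is within $1/M$ of a member of $\mathcal N$ in total variation. To see this, round the probabilities down and move the remainder to level $1$.

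For each choice of labels and each member of $\mathcal N$, fix a table with those labels that maximizes expected revenue. One exists by compactness. Let $\mathcal T$ be the set of these tables. In a matroid environment, also include Myerson's auction for every product distribution on multiples of $\gamma$ whose marginal probabilities are multiples of $1/(nKM)$. Then
$$\ln|\mathcal T|=O\bigl(M^3nK\log(nKM)\bigr).\tag{3}$$

**Definition 5.1 (Patched Auction).** A *patched auction* is obtained by Lemma 4.3 from $m\le2M$ gates and from auctions given by tables $T_0,\dots,T_m\in\mathcal T$ with quantizers $c^0,\dots,c^m$. Its *certified revenue* is
$$g(v)=\sum_s\mathbf 1[v\in R_s]\;r^{T_s}(c^s(v)).$$
It is *symmetric* if the following hold:

- For each $s$, all bidders have the same labels and quantizer, and the same marginal in each component of the distribution that defines $T_s$.
- Every gate separates the odd bidders from the even ones, and each test applies one common map to its bidders.

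The sets $R_s$ are disjoint, so $0\le g\le W$. By Lemmas 2.2(a) and 4.3, the patched auction earns at least $g(v)$ at every $v$.

**Proposition 5.2.** *For every common-factor distribution $F$, some patched auction has $\mathbb E_F\,g\ge\mathrm{OPT}(F)-O(nW\eta)$. In a matroid environment the loss is $O(W\eta)$. If $F$ is symmetric, the patched auction can be taken symmetric.*

*Proof.* Fix an auction $A$ with $\mathrm{Rev}^A(F)\ge\mathrm{OPT}(F)-1/M$. In every block that contains a sharp slot, call the first and the last sharp slots *walls*; the two may coincide. There are $m\le2M$ walls, of total length at most $2/M$. Number them from left to right, and give each the gate of Lemma 4.2.

The walls cut the rest of $[0,1]$ into *segments* $S_0,\dots,S_m$, some of which may be empty. A union bound over the tests gives
$$F^\theta(R_s)\ge1-4/M\qquad\text{for all }\theta\in S_s.\tag{4}$$
Call a segment *short* if it lies between two walls of the same block, and *long* otherwise. Each block contains at most one short segment, and long segments contain no sharp slots.

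For each nonempty segment $S$ we choose a table in $\mathcal T$ and a quantizer, and bound the *loss* $\mathrm{Rev}^A(F^S)-\mathbb E_{F^S}\,r^T(c(v))$. The choices for empty segments are arbitrary.

*Long segments.* Take $Q$, $c$, and the labels from Proposition 3.5. Approximate the distribution of $c(v)$ under $Q$ by a member of $\mathcal N$, and use the corresponding table of $\mathcal T$. Under $Q$, it earns at most $2W/M$ less than the table of Proposition 3.5. Returning from $Q$ to $F^S$ costs at most $2W\eta$. The loss is at most $8W\eta$.

*Short segments, in general.* Let $S$ lie in the block $B=[a,b]$, and put
$$e(B)=\sum_i\sum_{j=1}^{1/\gamma}\bigl(F_i^b([j\gamma,1])-F_i^a([j\gamma,1])\bigr).$$
A monotone coupling gives $\mathrm{TV}(\bar F^\theta,\bar F^{\theta'})\le e(B)$ for all $\theta,\theta'\in B$. The sum over blocks telescopes, so $\sum_Be(B)\le n/\gamma$.

Choose $\theta^*\in S$ with $\mathrm{Rev}^A(F^{\theta^*})\ge\mathrm{Rev}^A(F^S)$. Apply Corollary 2.3 to $F^{\theta^*}$, and pass to a table of $\mathcal T$ as above. The loss is at most $3W\eta+We(B)$. Since $|S|\le1/M$, the terms $We(B)$, weighted by segment length, sum to at most $Wn/(\gamma M)\le nW\eta$.

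*Short segments, for matroids.* Let $V(\theta)=\mathrm{OPT}(\bar F^\theta)\in[0,W]$. By Theorem 2.4, $V$ is nondecreasing. For $S\subseteq B=[a,b]$, round the marginal probabilities of $\bar F^a$ down to multiples of $1/(nKM)$ and move the remainder to the value $0$. Use Myerson's auction for the resulting distribution.

By Theorem 2.4, this auction earns at least $V(a)-W/M$ from every $F^\theta$ with $\theta\in S$. By Corollary 2.3, $A$ earns at most $V(b)+\gamma W$. The loss is thus at most $2W\eta+V(b)-V(a)$. The differences $V(b)-V(a)$, weighted by segment length, sum to at most $W/M$.

Finally, the walls cost at most $2W/M$, and by (4) the errors of the gates cost at most $4W/M$. Adding these to the weighted losses proves both bounds. If $F$ is symmetric, then all the partitions, marginals, and test maps can be chosen identically for all bidders, and the proof of Lemma 4.2 can use the odd and even bidders. ∎

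**Lemma 5.3.** *On any $t$ profiles, the certified revenues of patched auctions produce at most $(t+1)^d$ distinct vectors, where $d=n\cdot\mathrm{poly}(M,\log n)$. For symmetric patched auctions, $d=\mathrm{poly}(M,\log n)$.*

*Proof.* A nondecreasing map into an ordered set of size at most $K$ has at most $(t+1)^K$ restrictions to $t$ given numbers. A patched auction has $O(Mn)$ such maps in its quantizers and tests. Each gate splits the bidders in one of $2^n$ ways. Given these data, each of the $O(M)$ cutoffs acts on the profiles in one of at most $t+1$ ways. The $O(M)$ tables are counted by (3).

In the symmetric case there are only $O(M)$ maps, each restricted to $nt$ numbers. The split is fixed, and the leading factor $n$ disappears from (3). ∎

**Theorem 5.4 (Detailed version of Theorem 1.2).** *Given $t$ samples from a common-factor distribution $F$, output a patched auction that maximizes the average certified revenue on the samples. For a suitable $M$, with probability at least $1-\delta$ it earns at least $\mathrm{OPT}(F)-\varepsilon$, provided that $t\ge t_0+O(W^2\varepsilon^{-2}\log(1/\delta))$, where*

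- *$t_0=\mathrm{poly}(n,1/\varepsilon)$ in every downward-closed environment;*
- *$t_0=n\cdot\mathrm{poly}(W,\log n,1/\varepsilon)$ in a matroid environment;*
- *$t_0=\mathrm{poly}(W,\log n,1/\varepsilon)$ in a matroid environment, if $F$ is symmetric and we maximize over symmetric patched auctions.*

*Proof.* Choose $M$ so that the loss in Proposition 5.2 is at most $\varepsilon/2$. It suffices to take $M=\mathrm{poly}(n,1/\varepsilon)$ in general, and $M=\mathrm{poly}(W,1/\varepsilon)$ for matroids. By Lemma 5.3, symmetrization, and the bounded-differences inequality, with probability at least $1-\delta$ the sample average of every certified revenue $g$ is within
$$O\left(W\sqrt{\frac{d\ln(t+1)+\ln(1/\delta)}{t}}\right)$$
of $\mathbb E_F\,g$. For the stated $t$, this is at most $\varepsilon/4$. The maximizer then has $\mathbb E_F\,g\ge\mathrm{OPT}(F)-\varepsilon$, and its revenue is at least $\mathbb E_F\,g$. ∎

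**Remark 5.5.** The output is DSIC and ex-post IR whatever the distribution, and the uniform convergence holds for every distribution. Hence, if $F$ is only within total variation distance $\alpha$ of a distribution covered by the theorem, the same rule loses at most $\varepsilon+2W\alpha$.

## 6 Efficiently Learning Single-Item Auctions

In this section, $X=\{x\ge0:\sum_ix_i\le1\}$. Running times suppress factors polynomial in the bit length of the inputs.

### 6.1 Symmetric Bidders

**Theorem 6.1.** *For fixed $\varepsilon$ and $\delta$, the symmetric rule of Theorem 5.4 can be implemented, and its output can be run, in time $n^{O(\log n)}$.*

*Proof.* Here $M$ is constant and $K=O(\log n)$, so there are $n^{O(\log n)}$ relevant tables. Those given by Myerson's auction are explicit. For the others, averaging over permutations of the bidders shows that the optimal table can be chosen symmetric. A bidder's allocation then depends only on her level and on the histogram of all levels. Such a table is found by a linear program with at most $K(n+1)^K$ variables.

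We enumerate the $n^{O(\log n)}$ choices counted in Lemma 5.3. Each enumerated map is extended to $[0,1]$ by rounding down to the nearest sampled value, and takes its lowest possible value below all samples. This keeps quantizers valid. The resulting rule has $O(MK)$ known breakpoints in each bid, so the payments (1) can be computed as well. ∎

### 6.2 Lookahead Auctions

A *$k$-lookahead auction* serves only the $k$ highest bidders, with ties broken by index, although it may use all bids (Ronen, 2001). Dobzinski et al. (2011) showed how to optimize over such auctions, and that they give a constant-factor approximation under arbitrary correlation. Our decomposition shows that under a common factor they are nearly optimal.

**Proposition 6.2.** *There is $k=\mathrm{poly}(1/\varepsilon)$, independent of $n$, such that for every finitely supported common-factor distribution $F$, some $k$-lookahead auction earns at least $\mathrm{OPT}(F)-\varepsilon$.*

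*Proof.* Let $k=M^6$. We may assume that $n>k$. We first prove the following claim.

*Claim. For every common-factor distribution on $k$ bidders, some auction is optimal up to $O(\eta)$ and sells the entire item with probability at least $1-6/M$.*

Use the auction $A$, the walls, and the segments from the proof of Proposition 5.2. To *retire* bidder $j$, replace her bid by a fixed number when serving the others, and give her what remains for free. The result is an auction that always sells the entire item.

On a long segment $S$, we have $\mathrm{TV}(F^S,F^S_{-j}\times F^S_j)\le\sqrt{2\kappa_j}$, since $h^2(F_j^\theta,F_j^S)\le\kappa_j$ for all $\theta\in S$. Retiring $j$ with the best fixed bid therefore loses at most her expected payment plus $\sqrt{2\kappa_j}$. By (2), for some $j$ this is at most $1/k+\sqrt{2M^5/k}=O(\eta)$.

On a short segment in the block $[a,b]$, let $j$ be the bidder who pays least in an optimal auction for $\bar F^a$. By independence, $\mathrm{OPT}(\bar F^a_{-j})\ge V(a)-1/k$. Run Myerson's auction for $\bar F^a_{-j}$ and give the remainder to $j$. By Theorem 2.4, this earns at least $V(a)-1/k$ throughout the segment.

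Patch these auctions by Lemma 4.3. The losses sum to $O(\eta)$ as in Proposition 5.2. By (4), the sets $R_s$ have total probability at least $1-6/M$. This proves the claim.

Now condition $F$ on the set $I$ of the $k$ highest bidders and on the other values $v_{-I}$. Let $u$ be the largest of these other values. The conditioning restricts every value to an interval, so the conditional distribution of $v_I$ is again a common-factor distribution, with the factor reweighted. Let $F'$ be this distribution with $u$ subtracted from every value.

On this event, any auction earns at most
$$\sum_{i\in I}p_i+u\Bigl(1-\sum_{i\in I}x_i\Bigr)=u+\sum_{i\in I}(p_i-ux_i).$$
Shifting its rule by $u$ gives a $k$-bidder auction with thresholds $\max\{\tau_i-u,0\}$. Its conditional expected revenue is therefore at most $u+\mathrm{OPT}(F')$.

Conversely, whenever $I$ is the top set and the other bids are $v_{-I}$, run the auction of the claim for $F'$ on the bids $v_i-u$. If the pair $(I,v_{-I})$ has probability zero, serve no one. This rule is monotone, because the pair $(I,v_{-I})$ does not change as long as the deviating bidder stays among the $k$ highest. Its thresholds are at least $u$ plus those of the auction for $F'$. It thus earns at least $(1-6/M)u+\mathrm{OPT}(F')-O(\eta)$ conditionally. Average over $(I,v_{-I})$ and take $M=\mathrm{poly}(1/\varepsilon)$. ∎

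### 6.3 A Factor Observed in Hindsight

The factor of a past auction, such as the quality of the good, sometimes becomes known after the sale. The auctioneer can then estimate a discretized version of $F$ directly and apply Proposition 6.2.

**Theorem 6.3.** *Suppose that every sample from a common-factor distribution $F$ includes its factor value. With $\mathrm{poly}(n,1/\varepsilon,\log1/\delta)$ samples and time, one can compute a description of an auction that, with probability at least $1-\delta$, earns at least $\mathrm{OPT}(F)-\varepsilon$. The auction uses only the bids, and runs in time $\bigl(\tfrac n\varepsilon\log\tfrac2\delta\bigr)^{\mathrm{poly}(1/\varepsilon)}$.*

The proof is in Appendix B.

## A An Example Omitted from the Main Text

**Example A.1.** Suppose that Definition 1.1 required only stochastic dominance, or that it allowed two independent factors. Then no finite number of samples would suffice for $\varepsilon=\delta=1/20$, even with one item and two bidders.

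Fix a learner that uses $t$ samples, and let $N=200t$. For $o\in\{0,1\}^N$, draw $\theta\in\{0,1\}$ and $j\in\{0,\dots,N-1\}$ uniformly and independently, and set
$$v_1=\frac{1+\theta}2,\qquad v_2=\frac{3j+o_j+\theta}{300N}\le\frac1{100}.$$
Given $\theta$, the values are independent, and both increase stochastically with $\theta$. They are also deterministic nondecreasing functions of the two independent factors $\theta$ and $3j+o_j$.

An auctioneer who knows $o$ reads $\theta$ from $v_2$ and charges bidder 1 her value. So $\mathrm{OPT}\ge3/4$.

Now let $o$ be uniformly random. With probability at least $1-t/N$, the index $j$ of a fresh profile does not occur in the samples. In that case $o_j$ is independent of the learned auction. With probability $1/2$ we then have $o_j+\theta=1$. On this event $\theta$ remains uniform, and bidder 1 pays at most $1/2$ in expectation. Otherwise she pays at most her value, which averages $3/4$.

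The learner's expected revenue is therefore at most $5/8+t/N+1/100=0.64$, and this bound holds for some fixed $o$. A successful learner would have expected revenue at least $0.95\cdot0.7=0.665$.

## B Proofs Omitted from the Main Text

### B.1 Proofs for Section 3

*Proof of Lemma 3.1.* Let $p,q,r$ be densities relative to $P+Q+R$. Take nondecreasing versions of $q/(p+q)$ and $r/(q+r)$.

We claim that $pr=0$ almost everywhere on $\{q=0\}$. Otherwise, at some point $z$ the first ratio equals $0$ and the second equals $1$. Monotonicity would then give $Q([0,z])=Q([z,1])=0$, which is impossible.

Hence $\mathrm{BC}(P,R)=\mathbb E_Q\bigl[\sqrt{p/q}\,\sqrt{r/q}\bigr]$. The first factor is nonincreasing and the second is nondecreasing. By Chebyshev's association inequality, the expectation is at most
$$\mathbb E_Q\sqrt{p/q}\cdot\mathbb E_Q\sqrt{r/q}=\mathrm{BC}(P,Q)\,\mathrm{BC}(Q,R).\qquad∎$$

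*Proof of Lemma 3.4.* All expectations are under $G$. Let $f_a\in[0,d]$ be the density of $P_a$ relative to $G$. By convexity, $h^2(P_a,G)\le\kappa$, so
$$\mathbb E(f_a-1)^2\le(\sqrt d+1)^2\,\mathbb E(\sqrt{f_a}-1)^2\le8d\kappa .$$
For $1\le a\le d+1$, let $g_a=\frac1d\sum_{b\ge a}(f_b-1)$. Then
$$|g_a|\le1,\qquad\mathbb E\,g_a^2\le8d\kappa,\qquad f_a=1+d(g_a-g_{a+1}).$$
Each $g_a$ has a nondecreasing version, because $\sum_{b<a}P_b\preceq\sum_{b\ge a}P_b$.

Cut $[-1,1]$ into bins at the points $\pm\zeta(1+\rho)^l$, $l\ge0$. Partition $[0,1]$ into intervals on which every $g_a$ stays in one bin. By monotonicity, $O(d\rho^{-1}\log(2/\zeta))$ intervals suffice. On the interval containing $z$, the function $g_a$ varies by at most $\rho|g_a(z)|+2\zeta$. This remains true after refinement.

The density $\tilde f_a$ of $\tilde P_a$ is the conditional mean of $f_a$ on each interval. Therefore
$$|f_a-\tilde f_a|\le d\bigl(\rho|g_a|+\rho|g_{a+1}|+4\zeta\bigr)\le6d\rho,\qquad \mathbb E(f_a-\tilde f_a)^2\le48d^2(d\kappa\rho^2+\zeta^2).$$
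Where $f_a\ge1/2$, we have $\bigl(f_a^{1/2}-\tilde f_a^{1/2}\bigr)^2\le2(f_a-\tilde f_a)^2$. Elsewhere the left side is at most $|f_a-\tilde f_a|\le6d\rho$, and $G(f_a<1/2)\le32d\kappa$ by Markov's inequality. Thus
$$h^2(P_a,\tilde P_a)=\tfrac12\,\mathbb E\bigl(f_a^{1/2}-\tilde f_a^{1/2}\bigr)^2\le48d^2(d\kappa\rho^2+\zeta^2)+96d^2\rho\kappa\le144d^3(\rho\kappa+\zeta^2).\qquad∎$$

### B.2 Proofs for Section 4

*Proof of Lemma 4.2.* Sort the bidders by decreasing $D_j([a,b])$ and deal them alternately into two groups. The total of the second group is at least $\Delta([a,b])/2\ge L$, and that of the first is no smaller. It suffices to construct a test on a group $I$ with $\sum_{j\in I}D_j\ge L$.

Fix $j\in I$. Let $p,q$ be the densities of $F_j^a,F_j^b$ relative to their sum. Then $\lambda=\ln(q/p)\in[-\infty,\infty]$ can be taken nondecreasing. Let $z_j$ be $\lambda/2$ rounded toward zero to an element of $Z$. It is also nondecreasing. We claim that
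$$\tfrac12\bigl(pe^{z_j}+qe^{-z_j}\bigr)\le(pq)^{1/4}\sqrt{\tfrac{p+q}2}+\xi(p+q).\tag{5}$$
There are three cases.

- If $z_j=0$, then $|\lambda|/2<\xi$, so $\sqrt{pq}\ge(1-\xi)\frac{p+q}2$. The first term on the right of (5) is at least $\sqrt{pq}$, and (5) follows.
- If $|z_j|=2^{l^*}\xi$, then the left side is at most $e^{-|z_j|}\max\{p,q\}\le\xi(p+q)$.
- Otherwise $|z_j-\lambda/2|\le|\lambda|/4$. The left side equals $\sqrt{pq}\cosh(z_j-\lambda/2)$. Since $\cosh^2x\le\cosh2x$, this is at most $\sqrt{pq}\sqrt{\cosh(\lambda/2)}$, which is the first term on the right.

Let $U_j=\mathbb E_{F_j^a}e^{z_j}$ and $U'_j=\mathbb E_{F_j^b}e^{-z_j}$. Integrating (5) and using the Cauchy–Schwarz inequality gives
$$\sqrt{U_jU'_j}\le\tfrac12(U_j+U'_j)\le e^{-D_j/2}+2\xi .$$
Hence
$$\prod_{j\in I}\sqrt{U_jU'_j}\le e^{-L/2}+(1+2\xi)^n-1\le\frac1{2M^2}+4n\xi=M^{-2}.$$

Choose $\beta$ so that $e^{-\beta}\prod_jU_j=e^{\beta}\prod_jU'_j$. Both sides are then at most $M^{-2}$. By Markov's inequality, the first bounds the probability of passing under $F^a$, and the second bounds the probability of failing under $F^b$. The test is monotone, so stochastic dominance extends these bounds to all $\theta\le a$ and all $\theta\ge b$. ∎

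### B.3 Proofs for Section 6

*Proof of Theorem 6.3.* Let $\alpha=\varepsilon/11$. By Proposition 5.2, for some $M=\mathrm{poly}(1/\varepsilon)$ there is a patched auction with $\mathbb E_F\,g\ge\mathrm{OPT}(F)-\alpha$. The function $g$ depends only on which of $K'=O(MK)$ intervals contains each value. We use three batches of samples, each of polynomial size. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, the estimates below hold together with probability at least $1-\delta$.

*The grid.* The $t_1$ values of bidder $i$ in the first batch, together with $0$, form her grid. Take $t_1$ large enough that every gap in the grid, excluding the grid points themselves, has probability at most $\alpha/(nK')$. Let $\sigma$ round each value down to its grid, and let $F^\sigma$ be the distribution of $\sigma(v)$. It is a finitely supported common-factor distribution.

We can have $g(\sigma(v))\ne g(v)$ only if some $v_i$ lies in one of at most $K'$ gaps. Therefore
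$$\mathrm{OPT}(F^\sigma)\ge\mathrm{OPT}(F)-2\alpha .$$

*The estimate.* The factor values in the second batch divide the real line into *bins*, namely the sampled points and the gaps that they leave. Take this batch large enough that every gap has probability at most $\alpha/(nt_1)$.

For a bin $B$, let $e(B)$ be the sum, over bidders $i$ and their positive grid points $z$, of the oscillation of $F_i^\theta([z,1])$ over $\theta\in B$. It vanishes on single points, and $\sum_Be(B)\le nt_1$ by monotonicity. For $\theta\in B$, the distribution of $\sigma(v)$ given $\theta$ is within $e(B)$ of the product of the marginals of $\sigma(v)$ given $B$. So $F^\sigma$ is within $\alpha$ of the mixture of these products.

With the third batch, estimate the joint distribution of the bin and $\sigma_i(v_i)$ within $\alpha/n$ in total variation, for every $i$. Let $\hat F$ be the mixture of products formed from the empirical bin weights and the empirical conditional marginals. The weights contribute error at most $\alpha/n$, and each bidder's marginals contribute at most $2\alpha/n$. Hence $\mathrm{TV}(\hat F,F^\sigma)\le4\alpha$. The output description consists of the grids and $\hat F$.

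*The auction.* Take $k$ from Proposition 6.2 for accuracy $\alpha$, and replace it by $n$ if it is larger. We run the optimal $k$-lookahead auction for $\hat F$ on the rounded bids, computing it as in Dobzinski et al. (2011).

Given the rounded bids, find the top set $I$ and the other bids $v_{-I}$. The grid profiles with the same pair $(I,v_{-I})$ form a box with at most $(t_1+1)^k$ points, and their probabilities under $\hat F$ are easy to compute. A linear program finds a revenue-maximizing monotone rule on this box, where a bidder who falls out of the top set receives nothing. We break ties between solutions using only the pair $(I,v_{-I})$. The constraints and the revenue of a lookahead auction separate over these boxes, so the resulting rule is monotone and is optimal for $\hat F$ among lookahead auctions. This gives the stated running time.

By Proposition 6.2 and two uses of the total variation bound, the auction earns at least $\mathrm{OPT}(F^\sigma)-9\alpha$ from $F^\sigma$. Its revenue at $v$ equals its revenue at $\sigma(v)$. It therefore earns at least $\mathrm{OPT}(F)-11\alpha=\mathrm{OPT}(F)-\varepsilon$ from $F$. ∎
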